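# A Short Proof of the Characterisation of Unbounded Max Regret Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a user's preferences are modelled by a weighted average with unknown weights, the max regret of an alternative depends on the units of the objectives. Wilson characterised the pairs of alternatives whose ratio of max regrets can be made arbitrarily large by changing these units. We give a short, self-contained proof of the full characterisation. Max regret is treated as the least bonus that makes an alternative necessarily optimal, which yields the rescaling formula by a single linear substitution. One co-ordinatewise inequality then controls the ratio for all rescalings at once. The same argument gives explicit lower and upper bounds on the worst-case ratio.

## 1 Introduction

In multi-objective decision support, alternatives are often compared by their max regret over the weights vectors that are compatible with the user's statements. The weights are usually required to sum to one. This requirement is not preserved by a change of units, so the comparison can depend on how the objectives are measured.

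The main theorem of Wilson [7, Theorem 2] says exactly when the ratio of two max regrets is unbounded over all choices of units. The answer depends only on the zero co-ordinates of the extreme weights vectors, and on which alternatives are optimal for those vectors. This paper gives a simpler proof.

**Contributions:** We prove the equivalence of all four conditions of that theorem, with no additional hypothesis. The only outside fact used is that a bounded polyhedron is the convex hull of its finitely many extreme points. There are two simplifications. First, the rescaling formula is obtained without examining the extreme points of any rescaled or renormalised set. Second, the necessity of the conditions follows from one inequality between vectors, in place of an analysis of convergent sequences of rescalings.

**Related work:** Minimax regret goes back to Savage [5]; for its use in preference elicitation see [1]. The characterisation, its corollary for minimax regret, the rescaling formula and most of our notation are from [7]. So are the rescalings that witness unboundedness, which are those of [7, Proposition 7] up to a scalar factor. Measuring a shortfall by a translation in a fixed direction is a classical idea. It underlies Pascoletti–Serafini scalarisation [4], the benefit function [3] and the directional distance function [2]; formulas for the polyhedral case can be found in [6].

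The published paper [7] proves several preparatory results and outlines the final argument, leaving the remaining proofs to a longer version [8]. We know of no other proof. We were unable to consult [8], so our comparison is with the derivation in [7], and we cannot exclude that individual steps below also occur in [8].

**Structure of the paper:** Section 2 illustrates the difficulty with limits of rescalings. Section 3 fixes the definitions, and Section 4 derives the rescaling formula. Section 5 proves the characterisation, and Section 6 extracts numerical bounds from the proof. Section 7 compares the two derivations.

## 2 Motivating Example

Take three objectives, the alternatives $\alpha=(0,3,0)$ and $\gamma=(1,0,0)$, and the single constraint $w(1)\ge w(2)$ on the weights. The normalised weights vectors form a triangle with vertices
$$w_1=(1,0,0),\qquad w_2=(\tfrac12,\tfrac12,0),\qquad w_3=(0,0,1).$$
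At these vertices $\alpha$ has regrets $1,0,0$, and $\gamma$ has regrets $0,1,0$. Suppose that each objective $i$ is divided by $\sigma(i)>0$. By the formula of Section 4, the max regrets become $1/\sigma(1)$ and $2/(\sigma(1)+\sigma(2))$, with ratio
$$\frac{\sigma(1)+\sigma(2)}{2\sigma(1)}.$$

At $\sigma=(1/k,1/k,1)$ the ratio is $1$, while at $\sigma=(1/k^2,1/k,1)$ it is $(k+1)/2$. Both sequences converge to $(0,0,1)$. Thus the limit of a sequence of rescalings does not determine whether the ratio diverges: the rates at which the co-ordinates vanish also matter.

Upper bounds, however, can be found without considering rates. Since $\frac12w_1\le w_2$ co-ordinatewise, we have $\frac12 w_1\cdot\sigma\le w_2\cdot\sigma$ for every $\sigma$. Hence the max regret of $\gamma$ never exceeds twice that of $\alpha$. We will see that inequalities of this kind account for every bounded ratio.

## 3 Weights Vectors and Regret

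Write $[p]=\{1,\dots,p\}$ and $\mathbf 1=(1,\dots,1)$. Let $\mathbb R^p_{\ge}$ and $\mathbb R^p_+$ be the sets of vectors whose co-ordinates are all non-negative and all strictly positive, respectively. Fix a finite non-empty set $A\subseteq\mathbb R^p$ of alternatives and a finite set $\Lambda\subseteq\mathbb R^p$ of preference inputs.

**Compatible weights:** Define
$$\mathcal W_\Lambda=\{w\in\mathbb R^p_{\ge}: w\cdot\lambda\ge0\text{ for all }\lambda\in\Lambda\},\qquad
\mathcal W^{\mathbf 1}_\Lambda=\{w\in\mathcal W_\Lambda: w\cdot\mathbf 1=1\}.$$
As in [7], the inputs are assumed to be consistent, so that $\mathcal W^{\mathbf 1}_\Lambda\neq\emptyset$. This set is a bounded polyhedron, and hence is the convex hull of its finite set $E$ of extreme points. It follows that $\mathcal W_\Lambda$ consists of the non-negative linear combinations of elements of $E$.

**Regret and optimality:** The regret of $\alpha\in A$ at $w$ is
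$$D_w(\alpha)=\max_{\beta\in A}w\cdot(\beta-\alpha)\ \ge 0 .$$
The set of optimal alternatives at $w$ is $\mathrm O_w(A)=\{\alpha\in A:D_w(\alpha)=0\}$. For a set $\mathcal W$ of weights vectors, the necessarily optimal set is
$$\mathrm{NO}_{\mathcal W}(A)=\{\alpha\in A: D_w(\alpha)=0\text{ for all }w\in\mathcal W\}.$$

**Rescaled max regret:** For $\sigma\in\mathbb R^p_+$, let $H_\sigma$ be the linear map that divides the $i$th co-ordinate by $\sigma(i)$. A change of units applies $H_\sigma$ to both $A$ and $\Lambda$, and the weights are normalised in the new units. The max regret of $\alpha$ is then
$$MR_\sigma(\alpha)=\max\{u\cdot H_\sigma(\beta-\alpha):\ \beta\in A,\ u\in\mathcal W^{\mathbf 1}_{H_\sigma(\Lambda)}\}.$$
This is the quantity written $MR_\sigma(\alpha,A;\mathcal W^{\mathbf 1}_\Lambda)$ in [7].

**Ratios:** To include necessarily optimal alternatives, we put $0/0=0$ and $x/0=\infty$ for $x>0$. Then $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is bounded over $\sigma\in\mathbb R^p_+$ exactly when there is a real $K\ge 0$ with $MR_\sigma(\alpha)\le K\,MR_\sigma(\gamma)$ for all $\sigma\in\mathbb R^p_+$.

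## 4 Rescaled Max Regret as a Least Bonus

One new unit of every objective amounts to the vector $\sigma$ in the old units. The proof below shows that $MR_\sigma(\alpha)$ is the least $m$ for which $\alpha+m\sigma$ is at least as good as every alternative, for all compatible weights. This condition involves no normalisation, so it can be tested on the original set $E$.

**Proposition 1** *For every $\alpha\in A$ and $\sigma\in\mathbb R^p_+$,*
$$MR_\sigma(\alpha)=\max_{w\in E}\frac{D_w(\alpha)}{w\cdot\sigma}.\tag{1}$$

**Proof:** Under the invertible substitution $w=H_\sigma(u)$ we have $u\cdot H_\sigma(x)=w\cdot x$ for all $x\in\mathbb R^p$. In particular, $u\in\mathcal W_{H_\sigma(\Lambda)}$ if and only if $w\in\mathcal W_\Lambda$, and $u\cdot\mathbf 1=w\cdot\sigma$. Hence, for any real $m$, we have $MR_\sigma(\alpha)\le m$ if and only if
$$w\cdot(\beta-\alpha-m\sigma)\le0\qquad\text{for all }\beta\in A$$
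holds for every $w\in\mathcal W_\Lambda$ with $w\cdot\sigma=1$. These inequalities are linear and homogeneous in $w$. It is therefore equivalent to require them for all $w\in\mathcal W_\Lambda$, or just for all $w\in E$. The latter requirement says that $D_w(\alpha)\le m\,(w\cdot\sigma)$ for all $w\in E$, and the least such $m$ is the right-hand side of (1). □

## 5 Unbounded Ratios of Max Regrets

The characterisation is stated in terms of zero co-ordinates.

**Definition 1** *For $w\in E$ let $\mathrm{ze}(w)=\{i\in[p]:w(i)=0\}$. For $Y\subseteq[p]$ let $E(Y)=\{v\in E:\mathrm{ze}(v)\supseteq Y\}$. Let $\mu>0$ be the smallest non-zero co-ordinate occurring in any element of $E$.*

We can now prove Wilson's theorem directly from (1).

**Theorem 1** ([7, Theorem 2]) *For any $\alpha,\gamma\in A$, these statements are equivalent:*

*(a) The ratio $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded as $\sigma$ ranges over $\mathbb R^p_+$.*

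*(b) For some $w\in E$, we have $\alpha\notin\mathrm O_w(A)$, while $\gamma\in\mathrm O_v(A)$ for every $v\in E$ with $\mathrm{ze}(v)\supseteq\mathrm{ze}(w)$.*

*(c) For some $w\in E$, the set $\mathrm{NO}_{E(\mathrm{ze}(w))}(A)$ contains $\gamma$ but not $\alpha$.*

*(d) For some $Y\subseteq[p]$, the set $\mathrm{NO}_{E(Y)}(A)$ contains $\gamma$ but not $\alpha$.*

**Proof:** (a) ⇒ (b). Suppose that (b) fails. For each $w\in E$ with $D_w(\alpha)>0$ we can then choose $v\in E(\mathrm{ze}(w))$ with $D_v(\gamma)>0$. We have $\mu v\le w$ co-ordinatewise: if $w(i)=0$ then $v(i)=0$, and otherwise $\mu v(i)\le\mu\le w(i)$. So, by (1), for every $\sigma\in\mathbb R^p_+$,
$$\frac{D_w(\alpha)}{w\cdot\sigma}\ \le\ \frac{D_w(\alpha)}{\mu\,(v\cdot\sigma)}\ \le\ \frac{D_w(\alpha)}{\mu\,D_v(\gamma)}\;MR_\sigma(\gamma).\tag{2}$$
The finitely many coefficients on the right do not depend on $\sigma$. Let $K$ be the largest, or $0$ if there are none. By (1), $MR_\sigma(\alpha)\le K\,MR_\sigma(\gamma)$ for all $\sigma$, so (a) fails.

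(b) ⇒ (c) holds because $w\in E(\mathrm{ze}(w))$. For (c) ⇒ (d), take $Y=\mathrm{ze}(w)$.

(d) ⇒ (a). Let $\sigma_t$ equal $t>0$ on $Y$ and $1$ elsewhere. For $w\in E(Y)$ we have $w\cdot\sigma_t=1$, and for every other $w\in E$ we have $w\cdot\sigma_t\to\infty$ as $t\to\infty$. So, by (1), for each $\beta\in A$,
$$\lim_{t\to\infty}MR_{\sigma_t}(\beta)=\max_{w\in E(Y)}D_w(\beta),\tag{3}$$
where an empty maximum is $0$. By (d), this limit is positive for $\beta=\alpha$ and zero for $\beta=\gamma$, which gives (a). □

**Example 1** *In the example of Section 2, $E(\mathrm{ze}(w_1))=\{w_1\}$, and only $\gamma$ is optimal at $w_1$. So (b) holds, and $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ is unbounded. With the two alternatives exchanged, (b) fails. The only pair to consider in (2) is then $w=w_2$, $v=w_1$, and since $\mu=\frac12$ we recover the bound $K=2$.*

The comparison with minimax regret follows at once.

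**Corollary 1** ([7, Corollary 2]) *For $\alpha\in A$, the ratio $MR_\sigma(\alpha)/\min_{\gamma\in A}MR_\sigma(\gamma)$ is unbounded over $\sigma\in\mathbb R^p_+$ exactly when $\alpha\notin\mathrm{NO}_{E(\mathrm{ze}(w))}(A)\neq\emptyset$ for some $w\in E$.*

**Proof:** This ratio is the maximum of the finitely many ratios $MR_\sigma(\alpha)/MR_\sigma(\gamma)$ with $\gamma\in A$. It is unbounded if and only if one of them is, so the equivalence of (a) and (c) applies. □

## 6 Bounds on the Worst-Case Ratio

The proof of Theorem 1 also estimates how large a bounded ratio can become. Fix $\alpha,\gamma\in A$, and define
$$S=\sup_{\sigma\in\mathbb R^p_+}\frac{MR_\sigma(\alpha)}{MR_\sigma(\gamma)},\qquad
\rho_w=\max_{v\in E(\mathrm{ze}(w))}D_v(\gamma),\qquad
F=\max_{w\in E}\frac{D_w(\alpha)}{\rho_w}.$$
The quantity $F$ is computed entirely in the original units, and condition (b) says that $F=\infty$.

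**Proposition 2** *We have $F\le S\le F/\mu$.*

**Proof:** If $F=\infty$ then $S=\infty$ by Theorem 1. Otherwise (b) fails, and choosing each $v$ in (2) so that $D_v(\gamma)=\rho_w$ gives $S\le F/\mu$. For the lower bound, take any $w\in E$ and put $Y=\mathrm{ze}(w)$. Letting $t\to\infty$ in $MR_{\sigma_t}(\alpha)\le S\,MR_{\sigma_t}(\gamma)$ and using (3), which holds for every $Y$, gives $D_w(\alpha)\le S\rho_w$. Hence $F\le S$. □

**Example 2** *Both bounds can hold with equality. If $\Lambda=\emptyset$, then $E$ consists of the standard basis vectors, so $\mu=1$ and $S=F$. For the ratio $MR_\sigma(\gamma)/MR_\sigma(\alpha)$ of Section 2, we have $F=1$, $\mu=\frac12$ and $S=2$.*

## 7 Summary and Discussion

The complete proof of the characterisation consists of Proposition 1, the inequality (2) and the limit (3).

In [7], formula (1) is reached through a bijection between the extreme points of differently normalised sets, whose proof is deferred to [8], followed by Propositions 1–3 and Theorem 1 of that paper. The formula is then put in reciprocal form (Proposition 4) and combined with two results on zero co-ordinates (Propositions 6 and 7). Here the linearity of the condition $MR_\sigma(\alpha)\le m$ makes the bijection unnecessary, and (1) is used as it stands.

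The final outline in [7] decides divergence along a convergent sequence of rescalings from the non-zero co-ordinates of its limit. Section 2 shows that these co-ordinates do not by themselves decide it, so the necessity half of that outline requires a further argument. Inequality (2) proves necessity without choosing a sequence, because it holds for all rescalings simultaneously. This uniformity is also what gives the upper bound in Proposition 2.
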